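\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks
\begin{document}
\title{Generic faithfulness is undecidable for Gaussian VAR processes with hidden components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Generic faithfulness is undecidable}
\institute{}
\maketitle

\begin{abstract}
In a linear Gaussian model on a finite DAG, almost every parameter is faithful, whatever the DAG. A stationary time series uses the same coefficients at every time point, and for some sparse lag structures no parameter is faithful. This work shows that the lag structures for which the classical theorem survives cannot be characterized effectively. Given the zero pattern of a Gaussian VAR(1) process and four observed components, either almost every parameter is faithful on the observed variables or none is, and deciding whether the first case holds is $\Pi^0_1$-complete. The input is only a directed graph and contains no numerical coefficients. Undecidability holds when a single observed component has children, whereas faithfulness is always generic when none has. In addition, even for fully observed Gaussian VAR(1) processes, no finite-state refinement of $d$-separation is both sound and complete.
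\end{abstract}

\section{Introduction}\label{sec:intro}
Reading a causal graph from conditional independences requires two implications. The global Markov property turns separation into independence, and faithfulness turns independence back into separation. The second fails when effects cancel, and it is usually defended by a genericity theorem. For every finite DAG, the unfaithful parameters form a Lebesgue null set, both in the linear Gaussian model \cite[Thm.~3.2]{sgs} and in the discrete model \cite{meek}. Results for much larger classes of Bayesian networks are given in \cite{boeken}. Causal discovery methods for time series with hidden confounders also assume faithfulness \cite{malinsky,lpcmci}.

For stationary time series, the global Markov property is established in \cite{thams,hochsprung,gp}. Gonz\'alez-P\'erez \cite{gp} also states almost sure faithfulness for Gaussian VAR and VARMA processes whose coefficient matrices are drawn from a density. Such a draw produces every admissible edge, while a causal graph is informative through the edges it lacks. The counterpart of the classical theorem is therefore a statement about a \emph{given sparse} lag structure. Here the classical argument breaks down. One cannot switch off all edges outside a connecting path, because every coefficient is shared by infinitely many edges. For finite DAGs with shared parameters, Boege, Kubjas, Misra and Solus found a Gaussian model that contains no faithful distribution, and asked which models contain one \cite[Question~5.8]{boege}.

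We study this question for the sharing imposed by stationarity, and prove that it has no algorithmic answer when hidden components are allowed. Other questions about infinite time series graphs do reduce to finite computations, including separation \cite{projecting} and causal identification \cite{jahn}. The closest hardness results are of a different kind. In \cite{aghamov}, eventual conditional independence in a dynamic Bayesian network is shown to be at least as hard as the Skolem problem, with the hard instance stored in the numerical transition probabilities. In \cite{li}, the independences implied by a pair of finite DAGs are shown to be undecidable, with the distributions unrestricted. Our problem concerns one graph, a linear Gaussian model and generic parameters.

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:main} states the main results, on undecidability and on the incompleteness of separation criteria. Section~\ref{sec:reduction} describes the reduction from Post's correspondence problem on which both rest, and Section~\ref{sec:conclusion} discusses what remains open. All proofs are in Appendix~\ref{sec:proofs}.

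\section{Preliminaries}\label{sec:prelim}
\subsection{Lag graphs and their processes}
\begin{definition}[Lag graph]
A lag graph $\G$ consists of a finite set of components, each declared observed or hidden, and a finite set of edges $j\xrightarrow{k}i$ between components, with lags $k\in\mathbb N_0$. The edges of lag $0$ must form an acyclic graph. A parameter $\theta$ assigns a coefficient $\lambda_e\in\mathbb R$ to each edge and a variance $\omega_i>0$ to each component. It defines the equations
\[
S^i_t=\sum_{e\colon j\xrightarrow{k}i}\lambda_eS^j_{t-k}+\varepsilon^i_t,\qquad t\in\mathbb Z,
\]
with independent innovations $\varepsilon^i_t\sim\mathcal N(0,\omega_i)$. Let $A_k$ be the coefficient matrix of lag $k$. The parameter space $\Theta$ is the non-empty open set on which $\det(I-\sum_kA_kz^k)\neq0$ for $|z|\le1$, and $S$ denotes the stationary solution. The full-time DAG has nodes $S^i_t$, and an edge $S^j_{t-k}\to S^i_t$ for every $t$ and every edge $j\xrightarrow{k}i$.
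\end{definition}

We write $Z_t$ for the node of a component $Z$ at time $t$, and call it a $Z$-node. A component is \emph{childless} if no edge leaves it, not even a loop. The observed components form a VARMA process \cite[Ch.~11]{lutkepohl}. The symbol $\equiv$ means equality for all $\theta\in\Theta$.

\begin{definition}[Queries]
A query $(a,c\mid B)$ consists of two distinct observed nodes $a,c$ and a finite set $B$ of other observed nodes. It is connected if the full-time DAG has a walk from $a$ to $c$ on which every collider is in $B$ and no interior non-collider is in $B$. Otherwise it is separated. It is entailed if $\Cov(a,c\mid B)\equiv0$.
\end{definition}

This is the usual walk formulation of $d$-separation, which agrees with $m$-separation in the latent projection. For Gaussian vectors, conditional independence of two sets is equivalent to that of all pairs of their elements. Queries therefore cover all statements about finite sets of observed nodes.

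\begin{theorem}[Global Markov property {\cite[Thm.~2]{gp}}, \cite{hochsprung}]\label{thm:gmp}
Every separated query is entailed.
\end{theorem}

In the Gaussian case this also follows from the theorem for finite DAGs, by starting the process from zero at time $-n$ and letting $n\to\infty$.

\subsection{Generic faithfulness}
\begin{definition}[Faithfulness and violations]
A parameter is faithful if it gives $\Cov(a,c\mid B)\ne0$ for every connected query. A lag graph is generically faithful if Lebesgue-almost every $\theta\in\Theta$ is faithful. A violation is a query that is both connected and entailed.
\end{definition}

\begin{proposition}\label{prop:dichotomy}
A lag graph without violations is generically faithful, and a lag graph with a violation has no faithful parameter. The lag graphs with a violation form a recursively enumerable set.
\end{proposition}

\section{Faithfulness for sparse VAR processes}\label{sec:main}
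Both cases of Proposition~\ref{prop:dichotomy} occur. The following example uses the classical fact that a scalar stationary Gaussian process is reversible \cite{weiss}.

\begin{example}[A lag graph with no faithful parameter]\label{ex:ar}
Let $Y_t=\lambda Y_{t-2}+\lambda'Y_{t-3}+\varepsilon_t$ be observed. Then $\Cov(Y_3,Y_2\mid Y_1,Y_0)\equiv0$. The map $t\mapsto3-t$ preserves all covariances, so $\Cov(Y_0,Y_1\mid Y_2,Y_3)\equiv0$. This query is connected by $Y_0\to Y_3\leftarrow Y_1$.
\end{example}

\begin{proposition}\label{prop:childless}
If all observed components of a lag graph are childless, then it is generically faithful.
\end{proposition}

\subsection{Undecidability}
Example~\ref{ex:ar} might suggest that the exceptions come from a few symmetries which could be listed. Our main theorem rules this out as soon as the hypothesis of Proposition~\ref{prop:childless} fails for one component.

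\begin{theorem}[Undecidability of generic faithfulness]\label{thm:main}
No algorithm decides whether a given lag graph is generically faithful. The problem is $\Pi^0_1$-complete, that is, many-one equivalent to the complement of the halting problem. This holds already for lag graphs in which every edge has lag $1$, four components are observed, and three of those four are childless.
\end{theorem}

In particular, no recursively enumerable family of checkable sufficient conditions covers all generically faithful graphs. It is also not enough to examine conditioning sets up to a computable size.

\begin{corollary}\label{cor:size}
There is no computable function $f$ such that every lag graph $\G$ with a violation has a violation $(a,c\mid B)$ with $|B|\le f(\G)$.
\end{corollary}

\begin{remark}
Only second moments enter these results. They apply to innovations of any law with finite positive variance if faithfulness is understood in terms of partial correlations.
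\end{remark}

\subsection{Separation criteria}
A different response to Example~\ref{ex:ar} is to strengthen the global Markov property until it captures every entailed query. Up to a time shift, a query is a finite word. It has one letter for each time from its latest node back to its earliest, and the letter records which components are $a$, are $c$, or belong to $B$ at that time.

\begin{definition}[Finite-state criterion]
A separation criterion selects, for each lag graph, a shift-invariant set of queries. It is finite-state if this set is a regular language for each lag graph. It is sound and complete if it selects exactly the entailed queries.
\end{definition}

By B\"uchi's theorem \cite{buchi}, every criterion expressible in monadic second-order logic on the full-time DAG is finite-state. This covers $d$-separation, and more generally rules built from quantification over paths and node sets, collider status and ancestral relations.

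\begin{theorem}[No finite-state criterion is sound and complete]\label{thm:regular}
There is a lag graph, with all components observed and all lags equal to $1$, whose entailed queries do not form a regular language.
\end{theorem}

\subsection{A comment on \cite{gp}}
These results do not contradict \cite[Thms.~4 and~5]{gp}, in which the graph almost surely has all admissible edges. They do show that those theorems cannot be extended to arbitrary zero patterns. The argument there has two steps: a connected query gives a covariance that is not identically zero, and a non-zero analytic function vanishes on a null set. We use the second step in Proposition~\ref{prop:dichotomy}. The first is taken from \cite{sgs}, where each edge has its own coefficient. Theorem~\ref{thm:main} says that it is undecidable for which lag graphs this first step is valid.

\section{From Post's correspondence problem to lag graphs}\label{sec:reduction}
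An instance $\mathcal P$ of the modified Post correspondence problem is a list of pairs $(g_1,h_1),\dots,(g_N,h_N)$ of non-empty words. A \emph{candidate} is a sequence $w=i_1\cdots i_m$ of indices with $m\ge1$ and $i_1=1$. It is a \emph{solution} if $g(w):=g_{i_1}\cdots g_{i_m}$ equals $h(w):=h_{i_1}\cdots h_{i_m}$. The halting problem many-one reduces to the existence of a solution \cite[Sec.~8.5]{hu}. We insert a new letter $\#$ after every letter. This preserves the solutions, and ensures that every $g_i$ and $h_i$ contains two different letters.

We build a lag graph that has a violation exactly when $\mathcal P$ has a solution. A conditioning set will spell a candidate along two paths, and these produce equal covariances if the candidate is a solution. An autoregression supplies a minus sign, so that the two contributions cancel. Most of the work lies in excluding every other cancellation, for all pairs of nodes and all conditioning sets.

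\subsection{The tape}
\begin{definition}[Tape]
The tape of $\mathcal P$ is the following infinite undirected graph with coloured edges. It has vertices $\alpha_n,\beta_n$ for $n\ge0$ and $\rho_n$ for $n\ge1$, all said to have level $n$.
\begin{enumerate}
\item For each $n\geq 2$ and each index $i$, and for $n=i=1$, there is a path from $\alpha_{n-1}$ to $\alpha_n$ whose edge colours spell $g_i$, and a path from $\beta_{n-1}$ to $\beta_n$ whose edge colours spell $h_i$. Their inner vertices are new, and have level $n$ and index $i$.
\item The vertex $\rho_n$ is joined to $\alpha_n$ and to $\beta_n$ by root edges, all of one new colour.
\item Any two inner vertices with the same level and different indices are joined by a conflict edge.
\end{enumerate}
The class of a vertex is its description with the level omitted, so there are finitely many classes. Conflict edges receive one new colour for each pair of classes.
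\end{definition}

Assign an indeterminate $\xi_\chi$ to each colour $\chi$. For a finite vertex set $Q$, let $\Gamma_Q$ be the adjacency matrix of the induced subgraph, weighted by these indeterminates. We call $Q$ \emph{balanced} if it is connected, contains $\alpha_0$ and $\beta_0$, and satisfies the polynomial identities
\[
(\Gamma_Q^k)_{\alpha_0\alpha_0}=(\Gamma_Q^k)_{\beta_0\beta_0}\qquad\text{for all }k\ge0.
\]
For a candidate $w=i_1\cdots i_m$, let $Q_w$ be the induced path
\[
\alpha_0,\dots,\alpha_m,\ \rho_m,\ \beta_m,\dots,\beta_0
\]
that uses index $i_n$ at level $n$ on both sides.

\begin{lemma}\label{lem:tape}
If $Q$ is balanced, then $\mathcal P$ has a solution of length at most $|Q|$. The set $Q_w$ is balanced if and only if $w$ is a solution.
\end{lemma}

A lag graph cannot declare two of its coefficients equal. The next lemma obtains the required equalities from products of coefficients, and places the tape on the time axis of a single component.

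\begin{lemma}\label{lem:place}
From $\mathcal P$ one can compute a lag graph without directed cycles that has a childless component $K$, even integers $L\ge4$ and $P>0$, and distinct even integers $0\le\pi_j<P$ indexed by the classes, with the following properties. Identify the tape vertex of class $j$ and level $n$ with the time $-L-\pi_j-nP$, and let $\Omega$ be the set of these times.
\begin{enumerate}
\item[(a)] We have $\beta_0=o$ and $\alpha_0=o+2$, where $o=-L-2$. No two points of $\Omega$ differ by $4$.
\item[(b)] $K$-nodes more than $L$ time steps apart have no common ancestor.
\item[(c)] For finite $Q\subset\Omega$, the covariance matrix of $(K_r)_{r\in Q}$ is $\Var(K_0)I+\Gamma_Q$. Here the $\xi_\chi$ are monomials that do not involve $\omega_K$, and they jointly take all real values.
\end{enumerate}
\end{lemma}

\subsection{The lag graph of an instance}
The minus sign comes from the following identity.

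\begin{example}[An exact change of sign]\label{ex:sign}
Let $Y_t=\varphi Y_{t-4}+\gamma X_t+\varepsilon^Y_t$, where $X$ has no parents. Stationarity gives $\Cov(Y_0,Y_4)=\varphi\Var(Y_4)$. Hence
\[
\Cov(X_0,Y_4)=\varphi\gamma\omega_X,\qquad \Cov(Y_0,X_4\mid Y_4)=-\varphi\gamma\omega_X.
\]
\end{example}

Unwanted cancellations will be prevented by additional paths whose coefficients occur nowhere else. These paths are needed at infinitely many lags.

\begin{definition}[Watching]
Let $D\subset\mathbb N_0$ be ultimately periodic, and write it as a finite disjoint union of singletons and arithmetic progressions. To let a component $Z$ watch a component $H$ at the lags $D$, we add:
\begin{itemize}
\item for each singleton $\{k\}$, an edge $H\xrightarrow{k}Z$;
\item for each progression $k+p\mathbb N_0$, a new hidden component $F$ with edges $H\xrightarrow{0}F$, $F\xrightarrow{p}F$ and $F\xrightarrow{k}Z$.
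\end{itemize}
\end{definition}

This adds $\sum_{k\in D}\psi_kH_{t-k}$ to $Z_t$, where the $\psi_k$ are distinct monomials in the new coefficients. It also adds a stationary noise term, made of the innovations of the components $F$.

Define
\[
\Lambda=\{r\in\mathbb Z\colon r\le0\}\setminus\Omega,\qquad
\Omega'=\{o\}\cup\big((\Omega+2)\setminus\Omega\big).
\]
The set $\Omega'$ consists of negative even integers, and Lemma~\ref{lem:place}(a) gives
\begin{equation}\label{eq:omega}
\Omega'\cap\Omega=\{o\},\qquad(\Omega'+1)\cap\Omega=\emptyset,\qquad(\Omega'+2)\cap\Omega=\{o+2\}.
\end{equation}

\begin{definition}[The lag graph $\G_{\mathcal P}$]\label{def:graph}
Start from the graph of Lemma~\ref{lem:place} and add the following.
\begin{enumerate}
\item Components $X,Y,M$, where $X$ has no parents and
\[
Y_t=\varphi Y_{t-4}+\gamma X_t+\varepsilon^Y_t,\qquad M_t=\mu X_t+\nu Y_{t-1}+\varepsilon^M_t.
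\]
\item Childless components $U,W$. For each $Z\in\{U,W\}$, a component $R^Z$ and edges $R^Z\xrightarrow{1}R^Z$, $R^Z\xrightarrow{0}Z$ and $M\xrightarrow{0}Z$.
\item Parentless components $\dot K,\ddot K,\dot U,\dot W$, called tags, with edges $\dot K\xrightarrow{0}K$, $\ddot K\xrightarrow{0}K$, $\dot U\xrightarrow{0}U$ and $\dot W\xrightarrow{0}W$.
\item $W$ watches $\dot U$ at the lags $\mathbb N_0\setminus\{3,5\}$, and $U$ watches $\dot W$ at the single progression $1+\mathbb N_0$.
\item $U$ watches $\dot K$ at the lags $-\Lambda$, and $W$ watches $\ddot K$ at the lags $3-\Omega'$, with $3-o$ treated as a singleton.
\end{enumerate}
The observed components are $K,Y,U,W$.
\end{definition}

Item 4 confounds $U_s$ with $W_t$ unless $t-s\in\{3,5\}$. At these two offsets, Example~\ref{ex:sign} can produce opposite covariances. Item 5 confounds $U_0$ with every $K_r$, $r\le0$, that is off the tape, and attaches $W_3$ and $W_5$ to $\beta_0$ and $\alpha_0$. The components $R^Z$ will control queries with many $Z$-nodes.

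For a candidate $w$ of length $m$, consider the query
\[
q(w)=\Big(K_{\rho_m},\,U_0\ \Big|\ \{K_r\colon r\in Q_w\setminus\{\rho_m\}\}\cup\{Y_3,Y_5,W_3,W_5\}\Big).
\]

\begin{proposition}\label{prop:forward}
The query $q(w)$ is connected for every candidate $w$. It is entailed if $w$ is a solution.
\end{proposition}

\begin{proposition}\label{prop:converse}
Let $(a,c\mid B)$ be any violation of $\G_{\mathcal P}$. After a time shift, the times of its $K$-nodes contain a balanced set. If the violation is $q(w)$, then $Q_w$ is balanced.
\end{proposition}

It remains to remove the instantaneous effects and the long lags.

\begin{lemma}\label{lem:lagone}
From $\G_{\mathcal P}$ one can compute a lag graph $\G'_{\mathcal P}$ with all lags equal to $1$ and the same observed components, of which $K,U,W$ are still childless. After each component is shifted in time by a constant, the two graphs have the same connected queries and the same entailed queries.
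\end{lemma}

\section{Conclusions and future work}\label{sec:conclusion}
For finite DAGs, the genericity of faithfulness holds for every graph. For stationary Gaussian VAR processes with hidden components, it is an undecidable property of the graph (Theorem~\ref{thm:main}). The additional independences cannot be absorbed into a finite-state separation rule, even when everything is observed (Theorem~\ref{thm:regular}).

Theorem~\ref{thm:main} relies on an unbounded number of hidden components, which cannot be conditioned on. We do not know whether generic faithfulness is decidable for fully observed sparse VAR or VARMA processes. Our results also make no claim about the consistency of a particular discovery algorithm, since an algorithm may need only some of the dependences that faithfulness provides. They show that a measure-zero justification valid for all lag structures has to be given for such a restricted set of queries.

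\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[of Proposition~\ref{prop:dichotomy}]
The matrix $(I-A_0)^{-1}$ is polynomial in $\theta$. In companion form, the stationary covariance therefore solves a linear system, the Lyapunov equation, which has polynomial coefficients and is non-singular on $\Theta$. Distinct nodes have a positive definite covariance matrix, because each has its own innovation. Thus every $\Cov(a,c\mid B)$ is a computable rational function of $\theta$ over $\mathbb Q$. It vanishes either identically or on a null set. There are countably many queries, which proves the first claim. For the second, enumerate the queries together with connecting walks, and test whether the rational function is zero. \qed
\end{proof}

We will use the following instance of the walk-sum expansion \cite{walksums}. Let $\Gamma$ be a symmetric matrix and $f,g$ vectors, all with non-negative entries. For large $\sigma$,
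\begin{equation}\label{eq:walks}
f^\top(\sigma I+\Gamma)^{-1}g=\sum_{k\ge0}(-1)^k\,(f^\top\Gamma^kg)\,\sigma^{-k-1}.
\end{equation}
This is a non-zero function of $\sigma$ whenever a connected component of the graph of positive entries of $\Gamma$ meets the supports of both $f$ and $g$.

\begin{proof}[of Proposition~\ref{prop:childless}]
Take small positive coefficients, and give all observed innovations variance $\sigma$. The covariance matrix of $B\cup\{a,c\}$ is $\sigma I+\Gamma$, where $\Gamma$ is non-negative and free of $\sigma$. The interior observed nodes of a connecting walk are colliders in $B$. Consecutive observed nodes on it have a common hidden ancestor, so their entry in $\Gamma$ is positive. By \eqref{eq:walks}, the $(a,c)$ entry of $(\sigma I+\Gamma)^{-1}$ is not identically zero. Hence no connected query is entailed. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:tape}]
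Let $Q$ be balanced. Call root and conflict edges special, and call a level mixed if $Q$ contains inner vertices of that level with two different indices. A path from $\alpha_0$ to $\beta_0$ in $Q$ must use a special edge. So there is a least $m\ge1$ such that $\rho_m\in Q$ or level $m+1$ is mixed.

Before its first special edge, such a path passes through $\alpha_0,\dots,\alpha_m$. The same holds from the other end for $\beta_0,\dots,\beta_m$. No level up to $m$ is mixed, and $\rho_n\notin Q$ for $n<m$. Hence there is a candidate $w$ of length $m$ such that the vertices of $Q$ of level at most $m$, other than $\rho_m$, form two paths spelling $g(w)$ and $h(w)$. These paths meet the rest of $Q$ only at $\alpha_m$ and $\beta_m$.

\emph{The two words have equal length.} Let $d(x)$ be the distance in $Q$ from $x$ to the nearest endpoint of a special edge of $Q$. If $\rho_m\in Q$, then $d(\alpha_0)=|g(w)|$ and $d(\beta_0)=|h(w)|$. Otherwise both $\alpha_m$ and $\beta_m$ have an inner neighbour in $Q$ at the mixed level $m+1$. Every inner vertex of $Q$ at a mixed level lies on a conflict edge of $Q$, so in this case $d(\alpha_0)=|g(w)|+1$ and $d(\beta_0)=|h(w)|+1$. The shortest closed walk at $x$ that uses a special edge has length $2d(x)+1$ or $2d(x)+2$. This length is the least $k$ for which $(\Gamma_Q^k)_{xx}$ involves the indeterminate of a special edge. Balance gives $d(\alpha_0)=d(\beta_0)$, and so $|g(w)|=|h(w)|=:l$.

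\emph{The two words are equal.} Let $x_0,\dots,x_l$ be either path, starting at level $0$, with edge colours $\chi_1,\dots,\chi_l$. Let $F_j$ be the formal sum of the weights of all closed walks at $x_j$ in $Q\setminus\{x_0,\dots,x_{j-1}\}$. Decomposing a walk at its returns to $x_j$, as in \cite{flajolet}, gives
\[
1-F_j^{-1}=\xi_{\chi_{j+1}}^2F_{j+1},\qquad 0\le j<l.
\]
Since $F_{j+1}$ has constant term $1$, the series $F_j$ determines both $\chi_{j+1}$ and $F_{j+1}$. The two paths have the same $F_0$, so $g(w)=h(w)$.

If $Q=Q_{w'}$, the candidate found above is $w'$. Conversely, if $w$ is a solution, the reflection of $Q_w$ preserves colours and exchanges $\alpha_0$ and $\beta_0$. Hence $Q_w$ is balanced. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:place}]
Number the classes $0,\dots,v$, with the $\alpha_n$ in class $0$ and the $\beta_n$ in class $1$. An edge type is an edge of the tape up to a shift of levels. Let $e$ be the number of types, put $b=2e+7$, and define
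\[
\pi_0=0,\qquad\pi_j=2b^{j-1}\ \ (1\le j\le v),\qquad\Xi=b^v,\qquad P=2b^{v+1}.
\]
An integer combination of $1,b,\dots,b^{v+1}$ whose first $v+1$ coefficients are smaller than $b$ in absolute value vanishes only if all coefficients do. This justifies the comparisons of coefficients below, and proves (a) for any choice of $L$.

Each type joins two different classes $j,j'$ and has a lag $k=\pi_{j'}-\pi_j+\delta P$, where $\delta$ is the difference of levels. Comparing coefficients shows that two tape vertices differ in time by $\pm k$ exactly when they are joined by an edge of this type.

The types of any one colour form a forest on the set of classes. This is clear for root and conflict colours. The letter types form cycles attached to class $0$ or class $1$, one for each word $g_i$ or $h_i$, and each cycle contains two different colours.

Fix a colour $\chi$ whose types have lags $k_1,\dots,k_s$. Put
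\[
\ell_i=\Xi-k_i/2\ \ (1\le i\le s),\qquad\ell_0=2\Xi-\sum_{i=1}^s\ell_i.
\]
Let $\eta^{(i)}\in\{\pm1\}^{\{0,\dots,s\}}$ have its only negative entry in position $i\ge1$. Then $\eta^{(i)}\cdot\ell=k_i$.

We claim that if $\eta\in\{0,\pm1\}^{\{0,\dots,s\}}$ and $\eta\cdot\ell\in\Omega-\Omega$, then $\eta=0$ or $\eta=\pm\eta^{(i)}$ for some $i$. With $d_i=\eta_0-\eta_i$ we have
\[
\eta\cdot\ell=\Big(2\eta_0-\sum_{i=1}^sd_i\Big)\Xi+\sum_{i=1}^sd_i\,\frac{k_i}{2}.
\]
The coefficient of $b^v$ gives $\sum_id_i=2\eta_0$. The coefficient of $b^{j-1}$ shows that each class $j\ge1$ meets an even number of types with $d_i$ odd. A forest with an edge has at least two leaves, so all $d_i$ are even. If $\eta_0=0$, this forces $\eta=0$. If $\eta_0=\pm1$, then every $d_i$ is $0$ or $2\eta_0$, and exactly one is non-zero. This proves the claim. In particular no $\ell_j$ is zero.

Introduce hidden components $H^0,\dots,H^{s+1}$ for this colour, where $H^0$ has no parents and
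\[
H^{j+1}_t=\lambda_jH^j_t+\lambda'_jH^j_{t-|\ell_j|}+\varepsilon^{j+1}_t.
\]
Add an edge $H^{s+1}\xrightarrow{0}K$ with coefficient $\lambda$. The contribution to the autocovariance generating function of $K$ is
\[
\lambda^2\sum_{i=0}^{s+1}\omega_{H^i}\prod_{j=i}^s\Big(\lambda_j^2+(\lambda_j')^2+\lambda_j\lambda'_j\big(z^{\ell_j}+z^{-\ell_j}\big)\Big).
\]
By the claim, its only non-zero exponents in $\Omega-\Omega$ are the $\pm k_i$. Each has coefficient $\xi_\chi:=\lambda^2\omega_{H^0}\prod_j\lambda_j\lambda'_j$. Using separate components for each colour proves (c). Finally, take $L\ge4$ even and at least $\sum_j|\ell_j|$ for every colour. This proves (b). \qed
\end{proof}

\subsubsection*{Covariances in $\G_{\mathcal P}$.}
The only cycles among the components of $\G_{\mathcal P}$ are loops. Thus $\Theta$ is the product set on which loop coefficients lie in $(-1,1)$, variances are positive, and all other coefficients are unrestricted.

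Deleting the $U$- and $W$-nodes splits the full-time DAG into six parts, with no edges between them and with independent variables. The \emph{$Y$-part} consists of $X,Y,M$. The \emph{$K$-part} consists of $K$, its ancestors and the components through which its tags are watched. Each of $\dot U$ and $\dot W$ forms a part with the components through which it is watched. The last two parts are $R^U$ and $R^W$.

From now on, $B_0$ denotes a finite set of $K$- and $Y$-nodes. A walk that is connecting given $B_0$ has no interior $U$- or $W$-node, since these are childless. Its interior therefore lies in one part.

Let $x\notin B_0$ be a $K$-node. Join two $K$-nodes of $B_0\cup\{x\}$ if they have a common ancestor. The \emph{cluster} $Q$ of $x$ is the set of times in its connected component. Let $\Sigma_Q$ be the covariance matrix of $(K_r)_{r\in Q}$, and write
\[
x-\mathbb E[x\mid B_0]=\sum_ry_rK_r.
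\]
Then $y_r=0$ outside $Q$, and $y_r=\Var(x\mid B_0)(\Sigma_Q^{-1})_{xr}$ on $Q$. By \eqref{eq:walks}, with $\sigma=\omega_K$ and positive coefficients, $y_r\not\equiv0$ for every $r\in Q$. Moreover,
\begin{equation}\label{eq:K}
\Cov(x,U_s\mid B_0)=\sum_{r\in\Lambda}\psi_r\,y_{s+r},\qquad
\Cov(x,W_t\mid B_0)=\sum_{r\in\Omega'}\psi'_r\,y_{t-3+r}.
\end{equation}
Here $\psi_r=\Cov(U_0,K_r)$ and $\psi'_r=\Cov(W_3,K_r)$. In each sum these are, up to a common non-zero factor, distinct monomials in coefficients that do not occur in $y$.

Now let $x\notin B_0$ be a $Y$-node. The process $(X,Y)$ splits into four independent residue classes modulo $4$. Write $X^{(j)},Y^{(j)}$ for the nodes $4j$ time steps after $x$. Let $-l<0<n$ be the nearest indices $j$ on either side with $Y^{(j)}\in B_0$. They may be infinite, in which case we read $\varphi^\infty=0$. The Markov property of the AR(1) process shows that $G_j:=\Cov(x,Y^{(j)}\mid B_0)$ vanishes unless $-l<j<n$, and that
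\[
\frac{G_j}{G_0}=\frac{\varphi^{-j}-\varphi^{2l+j}}{1-\varphi^{2l}}\ \ (-l\le j\le0),\qquad
\frac{G_j}{G_0}=\frac{\varphi^{j}-\varphi^{2n-j}}{1-\varphi^{2n}}\ \ (0\le j\le n).
\]
The conditional expectation of $X^{(j)}$ given the whole process $Y$ is a fixed multiple of $Y^{(j)}-\varphi Y^{(j-1)}$. So, for a factor $C\not\equiv0$ that does not depend on $j$,
\begin{equation}\label{eq:X}
\Cov(x,X^{(j)}\mid B_0)=C\cdot
\begin{cases}
\varphi^{-j}/(1-\varphi^{2l})&\text{if }-l<j\le0,\\
-\varphi^{2n-j}/(1-\varphi^{2n})&\text{if }0<j\le n<\infty,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
For $Z\in\{U,W\}$, with $\lambda_Z$ the coefficient of $M\to Z$, we have
\begin{equation}\label{eq:Y}
\Cov(x,Z_t\mid B_0)=\lambda_Z\big(\mu\Cov(x,X_t\mid B_0)+\nu\Cov(x,Y_{t-1}\mid B_0)\big).
\end{equation}

\begin{proof}[of Proposition~\ref{prop:forward}]
Put $a=K_{\rho_m}$, and let $B_0$ be the conditioning set of $q(w)$ without $W_3,W_5$. Adjacent tape vertices have a common hidden ancestor. A connecting walk therefore runs from $a$ along $Q_w$ to $K_{o+2}$, and continues as
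\[
K_{o+2}\leftarrow\ddot K_{o+2}\to W_5\leftarrow M_5\leftarrow Y_4\leftarrow Y_0\leftarrow X_0\to M_0\to U_0.
\]

Let $w$ be a solution. The cluster of $a$ is $Q_w\subset\Omega$, so $\Cov(a,U_0\mid B_0)=0$ by \eqref{eq:K}. The reflection of $Q_w$ preserves $\Sigma_{Q_w}$, fixes $a$ and exchanges $o$ with $o+2$. By \eqref{eq:omega} and \eqref{eq:K},
\[
\Cov(a,W_3\mid B_0)=\Cov(a,W_5\mid B_0).
\]
Only the $Y$-part contributes to $\Cov(U_0,W_t\mid B_0)$ for $t\in\{3,5\}$. Indeed, these two nodes share no tag, and $U_0$ is uncorrelated with $K_r$ for $r\in\Omega$. Example~\ref{ex:sign} gives
\begin{align*}
\Cov(U_0,W_5\mid B_0)&=\lambda_U\lambda_W\mu\nu\Cov(X_0,Y_4)\\
&=-\lambda_U\lambda_W\mu\nu\Cov(Y_{-1},X_3\mid Y_3)=-\Cov(U_0,W_3\mid B_0).
\end{align*}
Finally, for $t\in\{3,5\}$ and $r=o+t-3$,
\[
\Var(W_t\mid B_0)=\Var(W_0)-\frac{(\lambda_W\mu\gamma\omega_X)^2}{\Var(Y_0)}-(\psi'_o)^2(\Sigma_{Q_w}^{-1})_{rr},
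\]
and the two values agree by the reflection. Hence $(1,1)$ and $(1,-1)$ are orthogonal eigenvectors of the covariance matrix of $(W_3,W_5)$ given $B_0$. The conditional covariances of $a$ and of $U_0$ with $(W_3,W_5)$ are multiples of the first and the second, respectively. Conditioning on $W_3,W_5$ thus leaves the covariance of $a$ and $U_0$ equal to zero. \qed
\end{proof}

The converse needs two more lemmas.

\begin{lemma}\label{lem:base}
Let $x\notin B_0$ be a $K$- or $Y$-node, and let $Z\in\{U,W\}$.
\begin{enumerate}
\item[(a)] No violation consists only of $K$- and $Y$-nodes.
\item[(b)] If $T$ is finite and $(x,Z_t\mid B_0)$ is connected for some $t\in T$, then
\[\sum_{t\in T}\Cov(x,Z_t\mid B_0)\not\equiv0.\]
\item[(c)] If $x$ is a $Y$-node, $0<|t-t'|<4$ and $\Cov(x,Z_t\mid B_0)\equiv\Cov(x,Z_{t'}\mid B_0)$, then both sides vanish identically.
\item[(d)] If $t-s\in\{3,5\}$, then $(U_s,W_t\mid B_0)$ is not a violation.
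\end{enumerate}
\end{lemma}

\begin{proof}
(a) The endpoints of a connected query lie in the same part. For two $K$-nodes, argue as in Proposition~\ref{prop:childless}. Two $Y$-nodes must be in the same residue class with no node of $B_0$ of that class between them. Their conditional covariance is then some $G_j$ with $-l<j<n$, which is positive for $0<\varphi<1$.

(b) Suppose that $x$ is a $K$-node. A connecting walk visits $K$-nodes of the cluster $Q$, leaves the last one through a tag, and follows a directed path to $Z_t$. By \eqref{eq:K}, the sum equals $\Var(x\mid B_0)(\Sigma_Q^{-1}g)_x$, where $g$ is free of $\omega_K$, and is non-negative and non-zero when all coefficients are positive. Apply \eqref{eq:walks}.

Suppose that $x$ is a $Y$-node. A connecting walk ends with $Y_{t-1}\to M_t\to Z_t$ or $X_t\to M_t\to Z_t$, and stays among the $X$- and $Y$-nodes before that. In the first case, $Y_{t-1}=Y^{(j)}$ with $-l<j<n$. The coefficient of $\lambda_Z\nu$ in the sum is then positive for $0<\varphi<1$. In the second case, $X_t=X^{(j)}$ with $j$ in one of the first two ranges of \eqref{eq:X}. If the coefficient of $\lambda_Z\mu$ vanished, we would have a polynomial identity
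\[
(1-\varphi^{2n})\sum_{i\in J}\varphi^i=(1-\varphi^{2l})\sum_{i\in J'}\varphi^i.
\]
Here $J\subset[0,l)$ and $J'\subset[n,2n)$ are finite and not both empty, with $J'=\emptyset$ if $n=\infty$. The identity forces both to be non-empty, so $n<\infty$. The lowest terms give $\min J=\min J'\ge n$, so $l>n$. If $l=\infty$, setting $\varphi=1$ gives a contradiction. If $l<\infty$, the left side has degree less than $2n+l$ and the right side has degree at least $2l+n$, which is again a contradiction.

(c) Compare the coefficients of $\mu$ and of $\nu$ in \eqref{eq:Y}. At most one of $X_t,X_{t'}$, and at most one of $Y_{t-1},Y_{t'-1}$, lies in the residue class of $x$.

(d) At these offsets, a connecting walk must run through the $Y$-part or the $K$-part. The contribution of the $Y$-part to the covariance is a multiple of $\lambda_U\lambda_W$, and that of the $K$-part is free of these two coefficients. So they cannot cancel.

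In the $Y$-part, the residue classes force the walk to connect $X_s$ with $Y_{t-1}$ if $t-s=5$, and $Y_{s-1}$ with $X_t$ if $t-s=3$. The $Y$-node of this pair is not in $B_0$. The contribution is $\lambda_U\lambda_W\mu\nu$ times the conditional covariance of the pair, which is non-zero by \eqref{eq:X}.

The contribution of the $K$-part is $-f^\top\Sigma^{-1}g$. Here $\Sigma$ is the covariance matrix of the $K$-nodes of $B_0$, and $f,g$ are their covariances with $U_s,W_t$. A connecting walk in this part joins the supports of $f$ and $g$, so \eqref{eq:walks} applies. \qed
\end{proof}

Consider a query $(a,c\mid B)$ that contains a $Z$-node, where $Z\in\{U,W\}$. Let $T$ be the set of times of the $Z$-nodes in $B\cup\{a,c\}$, and let $B^-$ be $B$ without its $Z$-nodes. Let $\Sigma$ be the covariance matrix of $(Z_t)_{t\in T}$ given $B^-$. For an endpoint $x\in\{a,c\}$, define a vector $u^x$ indexed by $T$. If $x=Z_r$, it is the unit vector at $r$. Otherwise $u^x_t=\Cov(x,Z_t\mid B^-)$. Write $\one$ for the vector of ones.

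\begin{lemma}\label{lem:remove}
Suppose that this query is a violation.
\begin{enumerate}
\item[(a)] If neither endpoint is a $Z$-node, then $(a,c\mid B^-)$ is entailed.
\item[(b)] We have $u^a\cdot u^c\equiv0$ and $(u^a)^\top\Sigma u^c\equiv0$.
\item[(c)] We have $\one\cdot u^a\equiv0$ or $\one\cdot u^c\equiv0$.
\item[(d)] Either neither endpoint is a $Z$-node and $(a,c\mid B^-)$ is a violation, or each endpoint that is not a $Z$-node is connected given $B^-$ to some $Z_t$ with $t\in T$.
\end{enumerate}
\end{lemma}

\begin{proof}
If neither endpoint is a $Z$-node, then
\[
\Cov(a,c\mid B)=\Cov(a,c\mid B^-)-(u^a)^\top\Sigma^{-1}u^c.
\]
Otherwise $(u^a)^\top\Sigma^{-1}u^c$ is a regression coefficient or an entry of a precision matrix, and it vanishes exactly when $\Cov(a,c\mid B)$ does. As $Z$ is childless, $\Sigma=\omega_ZI+\Sigma'$, where $\Sigma'$, $u^a$ and $u^c$ are free of $\omega_Z$. In the first case so is $\Cov(a,c\mid B^-)$. Expanding in powers of $1/\omega_Z$ proves (a) and (b).

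Let $p$ and $\lambda$ be the coefficients of $R^Z\to R^Z$ and $R^Z\to Z$. The vectors $u^a,u^c$ are free of $p$, $\lambda$ and $\omega_{R^Z}$. The coefficient of $\omega_{R^Z}$ in $(u^a)^\top\Sigma u^c$ is
\[
\frac{\lambda^2}{1-p^2}\sum_{t,t'\in T}u^a_tu^c_{t'}\,p^{|t-t'|}.
\]
The sum is therefore the zero polynomial in $p$. At $p=1$ it equals $(\one\cdot u^a)(\one\cdot u^c)$. Both factors are rational functions, which proves (c).

For (d), take a connecting walk. If it has no $Z$-node, it is connecting given $B^-$, and (a) applies. Otherwise cut it at the first $Z$-node seen from each end. That node has its time in $T$, since interior $Z$-nodes are colliders. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:converse}]
In each step, $B_0$ is the set of $K$- and $Y$-nodes in the conditioning set.

\medskip\noindent
\emph{Step 1: every violation contains a $W$-node.}
Suppose that one does not. By Lemma~\ref{lem:base}(a) it contains a $U$-node, and we apply Lemma~\ref{lem:remove} with $Z=U$. The first alternative of Lemma~\ref{lem:remove}(d) is excluded by Lemma~\ref{lem:base}(a). So each $u^x$ is a unit vector or has a non-zero sum by Lemma~\ref{lem:base}(b). This contradicts Lemma~\ref{lem:remove}(c).

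\medskip\noindent
\emph{Step 2: no violation has an endpoint as its only $W$-node.}
After a shift, such a violation has endpoints $x$ and $W_3$. By Lemma~\ref{lem:base}(b) it contains a $U$-node. Apply Lemma~\ref{lem:remove} with $Z=U$, and put $v=u^{W_3}$. The first alternative of (d) is excluded by Lemma~\ref{lem:base}(b). As in Step 1, $\one\cdot u^x\not\equiv0$, and hence $\one\cdot v\equiv0$.

When all edge coefficients are positive, the coefficients of $\omega_{\dot U}$ and $\omega_{\dot W}$ in $\one\cdot v$ are sums of positive terms. Between them there is one term for each $s\in T$ with $3-s\notin\{3,5\}$. Thus $T\subset\{-2,0\}$. By Lemma~\ref{lem:remove}(d) and Lemma~\ref{lem:base}(d), $v\not\equiv0$. So $T=\{-2,0\}$ and $v_{-2}\equiv-v_0$. Lemma~\ref{lem:remove}(b) now gives
\[
u^x_{-2}\equiv u^x_0\not\equiv0.
\]
Hence $x$ is not a $U$-node, and by Lemma~\ref{lem:base}(c) it is a $K$-node. Let $Q$ be its cluster. By \eqref{eq:K}, $Q$ meets $\Lambda$, and $y_{r-2}\equiv y_r$ for all $r\in\Lambda$. Take the smallest $r\in Q\cap\Lambda$. Then $r-2\in Q\setminus\Lambda$, so $r-2\in\Omega$ and $r\in\Omega'$. By \eqref{eq:K} again, $\Cov(x,W_3\mid B_0)\not\equiv0$. This contradicts Lemma~\ref{lem:remove}(a).

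\medskip\noindent
\emph{Step 3: the positions of the $W$-nodes.}
Let $(a,c\mid B)$ be any violation. Apply Lemma~\ref{lem:remove} with $Z=W$, and write $B_1=B^-$. Step 1 excludes the first alternative of (d). Step 2 then shows that $u^a\not\equiv0$ and $u^c\not\equiv0$. Exchanging the endpoints if necessary, we may assume $\one\cdot u^c\equiv0$. In particular, $c$ is not a $W$-node and $|T|\ge2$.

We claim that
\begin{equation}\label{eq:attached}
\text{$c$ is a $U$-node, or is connected given $B_0$ to a $U$-node of $B_1$.}
\end{equation}
Otherwise Theorem~\ref{thm:gmp} makes $c$ uncorrelated with those $U$-nodes given $B_0$, so that $u^c_t=\Cov(c,W_t\mid B_0)$. One of these covariances is non-zero, so its query is connected. Lemma~\ref{lem:base}(b) then contradicts $\one\cdot u^c\equiv0$.

Let $T_U$ be the set of times of the $U$-nodes in $B_1\cup\{c\}$. Let $z_s$ be the coefficient of $U_s$ in the residual $\tilde c=c-\mathbb E[c\mid B_1]$, with $z_s=0$ for $s\notin T_U$. Let $\lambda',p,\lambda_*$ be the coefficients of the edges $\dot W\to F$, $F\to F$, $F\to U$ through which $U$ watches $\dot W$. Write $z^\circ$ for $z$ evaluated at $\lambda_*=0$. It is free of $p$.

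We have $z^\circ\not\equiv0$. If $c$ is a $U$-node, one entry equals $1$. Otherwise
\[
z=-\Var(U_{T_U}\mid B_0)^{-1}\Cov(U_{T_U},c\mid B_0),
\]
and the last factor is free of $\lambda_*$ and non-zero by \eqref{eq:attached} and Lemma~\ref{lem:base}(b).

Expand $\one\cdot u^c=\sum_{t\in T}\Cov(\tilde c,W_t)$ using the equation of $W_t$. The residual $\tilde c$ involves neither the coefficients of edges into $W$ nor those through which $W$ watches its targets. We may therefore compare monomials in these coefficients. The monomial with which $W$ watches $\dot U$ at lag $k$ gives
\[
\sum_{t\in T}z_{t-k}\equiv0,\qquad k\in\mathbb N_0\setminus\{3,5\}.
\]
The coefficient of the edge $\dot W\to W$ gives
\[
\omega_{\dot W}\lambda'\lambda_*\sum_{j\ge1}p^{j-1}\sum_{t\in T}z_{t+j}\equiv0.
\]
Divide the last identity by $\omega_{\dot W}\lambda'\lambda_*$, let $\lambda_*\to0$ and compare powers of $p$. Together the two identities yield
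\begin{equation}\label{eq:convolution}
\sum_{t\in T}z^\circ_{t-k}\equiv0\qquad\text{for all }k\in\mathbb Z\setminus\{3,5\}.
\end{equation}

Let $D=\{s\colon z^\circ_s\not\equiv0\}$, and shift time so that $\max D=0$. In particular $0\in T_U$. For $k=\min T-\max D$ and for $k=\max T-\min D$, the sum in \eqref{eq:convolution} has exactly one non-zero term. These two values of $k$ differ because $|T|\ge2$, so they are $3$ and $5$. It follows that $\min T=3$ and $T\subset\{3,4,5\}$. If $5\in T$, then $D=\{0\}$, and \eqref{eq:convolution} with $k=4$ shows that $4\notin T$. Thus $T=\{3,t'\}$ with $t'\in\{4,5\}$.

Now $u^c_3\equiv-u^c_{t'}\not\equiv0$, so Lemma~\ref{lem:remove}(b) gives
\begin{equation}\label{eq:equal}
u^a_3\equiv u^a_{t'}\not\equiv0,\qquad\Var(W_3\mid B_1)\equiv\Var(W_{t'}\mid B_1).
\end{equation}

\medskip\noindent
\emph{Step 4: the cluster of $a$ lies on the tape.}
By \eqref{eq:equal}, $a$ is not a $W$-node. By Lemma~\ref{lem:remove}(a) and Step 1, the query $(a,c\mid B_1)$ is separated. Any two $U$-nodes are joined by a collider-free path through $R^U$, and a $U$-node of $B_1$ is an open collider on any walk through it. In view of \eqref{eq:attached}, it follows that $a$ is not a $U$-node, and that $a$ is separated given $B_0$ from every $U_s$ with $s\in T_U$. Consequently
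\[
\Cov(a,U_0\mid B_0)\equiv0,\qquad u^a_t=\Cov(a,W_t\mid B_0).
\]
By \eqref{eq:equal} and Lemma~\ref{lem:base}(c), $a$ is a $K$-node. Let $Q$ be its cluster. By \eqref{eq:K}, $Q$ avoids $\Lambda$ and meets both $\Omega'$ and $\Omega'+t'-3$. The set $\Lambda$ contains the $L$ consecutive times $-L+1,\dots,0$, and $Q$ contains a negative time. Lemma~\ref{lem:place}(b) therefore gives $Q\subset\Omega$. By \eqref{eq:omega}, $t'=5$ and $o,o+2\in Q$. By Lemma~\ref{lem:place}(c), $Q$ is a connected subset of the tape.

\medskip\noindent
\emph{Step 5: the cluster is balanced.}
In the variance identity of \eqref{eq:equal}, set the coefficients of all edges into $U$ to zero. This gives $\Var(W_3\mid B_0)\equiv\Var(W_5\mid B_0)$. Since $u^a_3\equiv u^a_5$, the two variances remain equal when we also condition on $a$. Next set the coefficients of all edges into $W$ to zero, except that of $\ddot K\xrightarrow{3-o}W$. For $t\in\{3,5\}$ and $r=o+t-3$ we then have
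\[
\Var(W_t\mid B_0,a)=\Var(W_0)-(\psi'_o)^2(\Sigma_Q^{-1})_{rr}.
\]
So the diagonal entries of $\Sigma_Q^{-1}$ at $\beta_0=o$ and $\alpha_0=o+2$ agree identically. By Lemma~\ref{lem:place}(c), $\Sigma_Q=\sigma I+\Gamma_Q$, where the weights $\xi_\chi$ are arbitrary and $\sigma$ can be made arbitrarily large through $\omega_K$. Expanding in $1/\sigma$ shows that $Q$ is balanced.

If the violation is $q(w)$, its only $U$-node is the endpoint $U_0$. Then \eqref{eq:attached} forces $c=U_0$, no shift takes place, and $Q=Q_w$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:lagone}]
Number the components so that every edge other than a loop goes from a smaller number to a larger one, and so that $K$ precedes $Y,U,W$. Move the nodes of component $i$ forward by $i$ time steps. An edge $j\xrightarrow{k}i$ then has lag $k+i-j\ge1$, and the model is only relabelled.

Replace every edge of lag $k\ge2$ by a directed path of $k$ edges of lag $1$ through new hidden components. Subdividing edges by hidden nodes does not change $d$-separation among the old nodes. Eliminating the new components returns the old equations. The coefficient of a subdivided edge becomes the product along its path, and each new innovation is added to the innovation of exactly one old node. The determinant in the stability condition is unchanged. Thus every new parameter induces an old one. Conversely, every old parameter arises, by taking the new variances small enough. The entailed queries are therefore the same. \qed
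\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:dichotomy}, generic faithfulness is a $\Pi^0_1$ property. If $\mathcal P$ has a solution, then $\G_{\mathcal P}$ has a violation by Proposition~\ref{prop:forward}. If $\G_{\mathcal P}$ has a violation, then $\mathcal P$ has a solution by Proposition~\ref{prop:converse} and Lemma~\ref{lem:tape}. Hence the computable graph $\G'_{\mathcal P}$ of Lemma~\ref{lem:lagone} is generically faithful exactly when $\mathcal P$ has no solution. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:size}]
By Proposition~\ref{prop:converse} and Lemma~\ref{lem:tape}, a violation $(a,c\mid B)$ of $\G_{\mathcal P}$ gives a solution of length at most $|B|+2$. Given $f$, one could decide whether $\mathcal P$ has a solution by trying all candidates of length at most $f(\G_{\mathcal P})+2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:regular}]
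Let $\mathcal P$ consist of the pairs $(0,0)$, $(00,0)$ and $(0,00)$, before $\#$ is inserted. Let $w_{ij}$ be the candidate made of the index $1$, then $i\ge1$ copies of $2$, then $j\ge1$ copies of $3$. It is a solution exactly when $i=j$. By Propositions~\ref{prop:forward} and~\ref{prop:converse} and Lemma~\ref{lem:tape}, $q(w_{ij})$ is entailed exactly when $i=j$. This remains true for the corresponding query of $\G'_{\mathcal P}$, and declaring all components observed does not change its covariance.

The levels of the tape occupy consecutive time intervals of length $P$, and the $Y$-, $U$- and $W$-nodes of the query are later than all its $K$-nodes. The word of the query therefore has the form $v_0v_1^{\,i}v_2^{\,j-1}v_3$ for fixed words $v_0,\dots,v_3$. A deterministic automaton accepting exactly the entailed queries would have to be in a different state after $v_0v_1^{\,i}$ for each $i$. It cannot be finite. \qed
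\end{proof}

\end{document}
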